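# Sharp Losses of Rate between Equivalent Noise Conditions for Stochastic Approximation with a Jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic approximation on a Hilbert space for bounded functions that have a jump of height $r>0$ at the root and point outward with at least a linear margin near it. Wang, Chong, and Kulkarni showed that four noise conditions are equivalent to each other and to convergence. We show that, in dimension at least two, this equivalence splits into four distinct levels once a rate of convergence is prescribed. Under explicit restrictions relating the rate to the step size, climbing $k$ levels turns a rate $\beta_n$ into $\beta_n^{2/(2+k)}$, and all six of these implications are sharp. In particular, the Kushner–Clark condition with rate $\beta_n$ guarantees an error of order $\beta_n^{2/5}$ and no better. Under the same restrictions, we give new conditions on an individual noise sequence that are necessary and sufficient for a prescribed rate.

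**Keywords:** stochastic approximation, convergence rate, discontinuous regression function, noise sequences, lower bounds

**AMS Classification:** Primary 62L20; Secondary 34A36

## 1 Introduction

The algorithm of Robbins and Monro [6] can be analyzed one sample path at a time, through deterministic conditions on the noise. Such conditions were given by Kushner and Clark [5], by Chen [1], and by Kulkarni and Horn [4]. Wang, Chong, and Kulkarni [11] compared these three with a decomposition condition, allowing the regression function to jump at its root by a height $r\ge0$. They proved that, for every $r$, each of the four conditions is necessary and sufficient for convergence.

One may ask whether this equivalence also preserves the speed of convergence. For linear functions, where $r=0$, it does. Chong, Wang, and Kulkarni [3] showed, under suitable assumptions, that the error is $o(\rho_n)$ exactly when the noise divided by $\rho_n$ satisfies any one of the conditions. Pathwise rates for degenerate continuous problems were obtained by Chen [2] and Tadić [10]. These results do not cover $r>0$, a case that arises in subgradient methods with a Euclidean norm penalty.

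In this paper we determine how much of a rate survives when $r>0$. We consider the algorithm

$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n \tag{1}$$

on a real Hilbert space $\mathcal H\neq\{0\}$, with the root placed at the origin and

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{2}$$

The functions $f$ are those of [11], with the added requirement that near the origin their outward component exceed $r$ by a sufficiently large multiple of $\|x\|$. We call $f$ *tight* if also $\|f(x)\|\le r+O(\|x\|)$. Once a rate is attached, the statements of [11] lead to four levels:

- $L_0$: the conditions of Kushner–Clark, Chen, and Kulkarni–Horn;
- $L_1$: the decomposition condition;
- $L_2$: convergence for some tight function;
- $L_3$: convergence for all the functions considered.

Each level implies the lower ones with the same rate. In the other direction, a hypothesis with rate $\beta$ yields the following rates (Theorem 2).

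| Hypothesis | $L_1$ | $L_2$ | $L_3$ |
|---|---|---|---|
| $L_0$ | $\beta^{2/3}$ | $\beta^{1/2}$ | $\beta^{2/5}$ |
| $L_1$ | | $\beta^{2/3}$ | $\beta^{1/2}$ |
| $L_2$ | | | $\beta^{2/3}$ |

Rates are assumed to decay at most exponentially in the accumulated step size. The rate $\rho$ in the conclusion must satisfy $a_n=O(\rho_n)$ in column $L_2$, and $a_n=O(\rho_n^2)$ in column $L_3$. If $\dim\mathcal H\ge2$, and $a_n=O(\rho_n^{1/2})$ in column $L_1$, then every entry is optimal up to a constant factor (Theorem 3).

The known conditions therefore do not characterize rates. Theorem 1 gives conditions that do, under the same restrictions. They test the noise against a unit vector that is allowed to turn, and they differ only in the price charged for turning.

The closest work we know for discontinuous dynamics lies outside stochastic approximation. Rote [7] studied a pursuer who has the same speed as the target but sees it imprecisely. The Euclidean lag grows like the cube root of time, which by scaling corresponds to our exponent $2/3$ from $L_1$ to $L_2$. Sharifnassab, Tsitsiklis, and Golestani [9] proved that subgradient flows of polyhedral convex functions have linear sensitivity to cumulative perturbations. Sharifnassab and Golestani [8] showed, with a rotating construction, that this fails for general convex functions. To our knowledge, the exact conditions for levels $L_2$ and $L_3$ and the resulting hierarchy are new.

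Throughout, $r>0$ is fixed and $t_n=\sum_{k<n}a_k$. A *window* is a pair of integers $n<m$ whose *length* $t_m-t_n$ is at most $1$. A statement holds on *late* windows if it holds whenever $n$ is large enough. When a window is given, unmarked sums run over $n\le k<m$.

A *rate* is a positive nonincreasing sequence $\rho=\{\rho_n\}$ tending to zero such that

$$\kappa(\rho):=\limsup_{n\to\infty}\frac1{a_n}\log\frac{\rho_n}{\rho_{n+1}}<\infty. \tag{3}$$

Positive powers of a rate are rates. If $a_n=n^{-\alpha}$ with $0<\alpha\le1$, every negative power of $n$ is a rate. From (3) we get $\rho_n-\rho_{n+1}=O(a_n\rho_n)$ and, for each $\kappa'>\kappa(\rho)$,

$$\rho_m\le\rho_n\le e^{\kappa'(t_m-t_n)}\rho_m\quad\text{on late windows.} \tag{4}$$

Thus a rate changes by a bounded factor within a window. We use this fact without further comment.

## 2 Noise Conditions with a Prescribed Rate

We first attach a rate to the known conditions. We then introduce the turning conditions and the noise sequences that separate them. The function $f$ plays no part in this section.

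### 2.1 The conditions of Kushner–Clark, Chen, and Kulkarni–Horn

**Definition 1** The noise satisfies $L_0(\rho)$ if there is a constant $C$ such that, on late windows,

$$\Big\|\sum a_ke_k\Big\|\le r(t_m-t_n)+C\rho_n. \tag{5}$$

This is the Kulkarni–Horn condition with both of its tolerances of order $\rho_n$. The other two conditions are expressed through

$$M_n(T)=\max\Big\{\Big\|\sum_{k=n}^{m-1}a_ke_k\Big\|:\ m\ge n,\ t_m-t_n\le T\Big\},$$

and Chen's condition involves only small $T$. The next statement shows that their uniform rate versions coincide with $L_0$.

**Proposition 1** *Fix $T_0>0$. Then $L_0(\rho)$ holds if and only if there is a $C$ such that $M_n(T)\le rT+C\rho_n$ for all large $n$ and all $T\in(0,T_0]$.*

**Proof:** Taking $T=t_m-t_n$ shows that the stated condition is exactly (5) for intervals of length at most $T_0$. Since $a_n\to0$, a late interval of length at most $\max(1,T_0)$ splits into a bounded number of intervals of length at most $\min(1,T_0)$. Adding the corresponding inequalities changes only the constant. ∎

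### 2.2 The decomposition condition

A *decomposition* of the noise is a pair of sequences $\{u_k\}$, $\{g_k\}$ in $\mathcal H$ with

$$a_ke_k=u_{k+1}-u_k+a_kg_k. \tag{6}$$

**Definition 2** The noise satisfies $L_1(\rho)$ if it has a decomposition with $\|u_k\|=O(\rho_k)$ and $\|g_k\|\le r+O(\rho_k)$.

Here $-u_n$ is the tail of the convergent series in the decomposition condition of [11]. It is enough to construct a decomposition for large $k$. Summing (6) shows that $L_1(\rho)$ implies $L_0(\rho)$. In the opposite direction there is a trade-off between the two parts.

**Lemma 1** *Let $\beta$ and $\delta$ be rates with $\beta_n=o(\delta_n)$. If $L_0(\beta)$ holds, there is a decomposition with*

$$\|u_k\|=O(\delta_k),\qquad \|g_k\|\le r+O\big(\beta_k+\beta_k^2/\delta_k^2\big).$$

**Proof:** Let $S$ be the piecewise affine path with $S(t_n)=\sum_{k<n}a_ke_k$. Take $s\in[t_n,t_{n+1})$ and put $b=C\beta_n$, where $C$ is the constant of $L_0(\beta)$. We take $n$ so large that (5) applies from $n$ on, that $a_k\le1/4$ for $k\ge n$, and that $\delta_n\ge2b$. Then

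$$\|S(t'')-S(t')\|\le r(t''-t')+b\qquad(s\le t'\le t''\le s+\tfrac12). \tag{7}$$

Indeed, $\|S(t'')-S(t')\|-r(t''-t')$ is convex on each rectangle or triangle into which the grid $\{t_k\}$ divides $\{t'\le t''\}$. It is at most $b$ at the relevant vertices.

We inscribe a polygon $P$ in $S$. Given a node $s$, let $D(t)$ be the largest distance on $[s,t]$ between $S$ and the affine function that agrees with $S$ at $s$ and $t$. The next node is the first $t\le s+\frac12$ with $D(t)=\delta_n$, or $t=s+\frac12$ if there is none. The function $D$ is continuous and vanishes up to $t_{n+1}$, so the nodes tend to infinity.

For consecutive nodes $s,t$, put $\ell=r(t-s)$ and $c=\|S(t)-S(s)\|$. If $t=s+\frac12$, then (7) bounds the speed of $P$ by $r+2b$. Otherwise the distance $\delta_n$ is attained at some $t'=s+\lambda(t-s)$ with $0<\lambda<1$. The parallelogram law and (7) give

$$\begin{aligned}
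\delta_n^2&=(1-\lambda)\|S(t')-S(s)\|^2+\lambda\|S(t)-S(t')\|^2-\lambda(1-\lambda)c^2\\
&\le\lambda(1-\lambda)\,(\ell^2+4\ell b-c^2)+b^2 .
\end{aligned}$$

Since $\lambda(1-\lambda)\le\frac14$ and $\delta_n\ge2b$, we obtain

$$c^2\le\ell^2+4\ell b-2\delta_n^2\le\ell^2\,(1+2b^2/\delta_n^2).$$

In both cases, on $(s,t)$,

$$\|S-P\|\le\delta_n,\qquad \|P'\|\le r+\max(2b,\ rb^2/\delta_n^2). \tag{8}$$

Now take $u_k=S(t_k)-P(t_k)$ and $g_k=(P(t_{k+1})-P(t_k))/a_k$. ∎

### 2.3 The turning conditions

For a window $(n,m)$ and unit vectors $v_n,\dots,v_m$, define the *excess* and the *turning speeds* by

$$E=\sum a_k\big(\langle e_k,v_{k+1}\rangle-r\big),\qquad \omega_k=\frac{\|v_{k+1}-v_k\|}{a_k}.$$

**Definition 3** Let $p\in\{1,2,\infty\}$. The noise satisfies the *turning condition* $TC_p(\rho)$ if there is a $C>0$ such that, on late windows and for all unit vectors $v_n,\dots,v_m$,

$$E\le C\rho_n+\sum a_k\,(C\rho_n\omega_k)^p. \tag{9}$$

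For $p=\infty$, this means that $E\le C\rho_n$ whenever $C\rho_n\omega_k\le1$ for all $n\le k<m$.

In each case, the condition remains true if $C$ is increased. Restricted to constant sequences $v_k$, it is $L_0(\rho)$. Constant test vectors are used in [11, Proposition 6].

**Lemma 2** *Given a decomposition, put*

$$R_k=a_k\big(\langle g_k,v_{k+1}\rangle-r\big)+\langle u_k,v_k-v_{k+1}\rangle .$$

*Then*

$$E=\langle u_m,v_m\rangle-\langle u_n,v_n\rangle+\sum R_k, \tag{10}$$

$$E\le\|u_n\|+\|u_m\|+\sum a_k\big(\|g_k\|-r+\omega_k\|u_k\|\big). \tag{11}$$

*If $u_k\ne0$ and $d_k=\big\|v_{k+1}-u_k/\|u_k\|\big\|$, then also*

$$\langle u_k,v_k-v_{k+1}\rangle\le a_k\omega_k\|u_k\|\,d_k. \tag{12}$$

**Proof:** Identity (10) is summation by parts, and (11) follows from the Cauchy–Schwarz inequality. For (12), write $u_k/\|u_k\|$ as $v_{k+1}$ plus a vector of norm $d_k$, and use $\langle v_{k+1},v_k-v_{k+1}\rangle\le0$. ∎

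**Proposition 2** *$L_1(\rho)$ is equivalent to $TC_1(\rho)$.*

**Proof:** By (11), $L_1(\rho)$ implies $TC_1(\rho)$. Conversely, assume $TC_1(\rho)$, fix a late window, and put $b=C\rho_n$. We claim that (6) can be solved on this window with $\|u_k\|\le2b$ and $\|g_k\|\le r$.

Under these constraints, the right sides of (6) form a convex, weakly compact subset of $\mathcal H^{m-n}$. By the separation theorem, it suffices to prove that

$$\sum a_k\big(\langle e_k,w_{k+1}\rangle-r\|w_{k+1}\|\big)\le2b\sum_{k=n}^{m}\|w_{k+1}-w_k\| \tag{13}$$

for all $w_{n+1},\dots,w_m\in\mathcal H$, where $w_n=w_{m+1}=0$.

For $\lambda>0$, write $w^\lambda=w/\|w\|$ if $\|w\|>\lambda$, and $w^\lambda=0$ otherwise. For each maximal run $w^\lambda_{l+1},\dots,w^\lambda_{l'}$ of nonzero vectors, apply (9) on the window $(l,l')$ with these vectors and with $v_l=v_{l+1}$. Since $\|w^\lambda_{l+1}-w_l^\lambda\|=1$, adding over the runs gives

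$$\sum a_k\big(\langle e_k,w^\lambda_{k+1}\rangle-r\|w^\lambda_{k+1}\|\big)\le b\sum_{k=n}^{m}\|w^\lambda_{k+1}-w^\lambda_k\|.$$

We integrate this over $\lambda$. If $w=s\xi$ and $\tilde w=\tilde s\tilde\xi$, with unit vectors $\xi,\tilde\xi$ and $0\le s\le\tilde s$, then

$$\int_0^\infty\|w^\lambda-\tilde w^\lambda\|\,d\lambda=s\|\xi-\tilde\xi\|+\tilde s-s\le2\|w-\tilde w\|,$$

because $\|w-\tilde w\|^2=(\tilde s-s)^2+s\tilde s\|\xi-\tilde\xi\|^2$. This proves (13) and the claim.

Now divide the large indices into consecutive windows with lengths in $[\frac12,1]$. On each window, subtract from $u_k$ the affine function of $t_k$ that agrees with it at both ends. Add the slope of that function, whose norm is at most $8b$, to $g_k$. The new $u_k$ vanish at the ends, so the pieces join into the required decomposition. ∎

### 2.4 Rotating noise

One family of sequences supplies all six lower bounds. Suppose $\dim\mathcal H\ge2$, fix a plane in $\mathcal H$, and let $J$ be its counterclockwise rotation through a right angle. Given a rate $\rho$ and $j\in\{1,2,3\}$, define

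$$\Omega_k=\rho_k^{(1-j)/2},\qquad \alpha_k=a_k\Omega_k,\qquad \phi_k=\sum_{l<k}\alpha_l,\qquad z_k=(\cos\phi_k,\sin\phi_k).$$

**Lemma 3** *Suppose $a_n=O(\rho_n^{j/2})$.*

*(i) If $e_k$ lies in the plane and $\|e_k-rz_{k+1}\|\le A\rho_k$ for a constant $A$, then $L_0(\rho^{1+j/2})$ and $L_1(\rho^{(1+j)/2})$ hold. If $j=3$, then $TC_2(\rho^{3/2})$ holds as well.*

*(ii) Let $e_k=(r+\rho_k)z_{k+1}$, and let $p=1,2,\infty$ for $j=1,2,3$ respectively. If $TC_p(\sigma)$ holds for a rate $\sigma$, then $\rho_n=O(\sigma_n)$.*

**Proof:** The assumption on $a_n$ says that $\alpha_k=O(\rho_k^{1/2})$.

(i) We begin with $L_0$. Fix a late window and a unit vector $v$ in the plane, and measure angles from $v$. Then

$$\langle e_k,v\rangle-r\le c_k:=A\rho_n-r(1-\cos\phi_{k+1}).$$

Group the indices of the window into *turns*, according to the integer $q$ for which $\phi_{k+1}\in[(2q-1)\pi,(2q+1)\pi)$. We have $c_k>0$ only if $|\phi_{k+1}-2\pi q|=O(\rho_n^{1/2})$. Within one turn, the corresponding $\alpha_k$ therefore add up to $O(\rho_n^{1/2})$. Since $a_k=\alpha_k/\Omega_k$, the positive terms $a_kc_k$ of one turn add up to

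$$O(\rho_n^{3/2}/\Omega_n)=O(\rho_n^{1+j/2}).$$

In any turn other than the first and the last, the $\alpha_k$ with $\cos\phi_{k+1}\le0$ add up to at least $1$. These indices have $c_k\le-r/2$, so they contribute at most $-c/\Omega_n$ for a constant $c>0$. The total of such a turn is thus negative. Hence $\sum a_kc_k\le O(\rho_n^{1+j/2})$ uniformly in $v$, which is $L_0(\rho^{1+j/2})$.

Next put $\delta_k=\rho_k/\Omega_k=\rho_k^{(1+j)/2}$ and $u_k=-(A+2)\delta_kJz_k$, and define $g_k$ by (6). Since $Jz_k=\sin\alpha_k\,z_{k+1}+\cos\alpha_k\,Jz_{k+1}$,

$$\frac{u_{k+1}-u_k}{a_k}=(A+2)\Big[\frac{\delta_k\sin\alpha_k}{a_k}\,z_{k+1}+\frac{\delta_k\cos\alpha_k-\delta_{k+1}}{a_k}\,Jz_{k+1}\Big].$$

The first coefficient in the brackets is $\rho_k+o(\rho_k)$, and the second is $O(\rho_k)$. The vectors $z_{k+1}$ and $Jz_{k+1}$ are orthogonal and $r>0$, so

$$\Big\|rz_{k+1}-\frac{u_{k+1}-u_k}{a_k}\Big\|=r-(A+2)\rho_k+o(\rho_k).$$

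Therefore $\|g_k\|\le r-\rho_k$ for large $k$, which proves $L_1(\delta)$. If $j=3$, then

$$\|g_k\|-r+\omega_k\|u_k\|\le-\rho_k+(A+2)\rho_k^2\omega_k\le\tfrac14(A+2)^2\rho_k^3\omega_k^2,$$

and (11) gives $TC_2(\rho^{3/2})$.

(ii) For each large $n$, take a window $(n,m)$ of length at least $\frac12$, and let $v_k=z_k$. Then $E=\sum a_k\rho_k\ge c\rho_n$ for a constant $c>0$, and $\omega_k\le\Omega_k$. With $\epsilon_n=\sigma_n/\rho_n$, we have

$$\sigma_n\omega_k=O\big(\epsilon_n\rho_n^{(3-j)/2}\big).$$

The turning penalty in $TC_p(\sigma)$ is thus $O(\epsilon_n\rho_n)$ for $j=1$ and $O(\epsilon_n^2\rho_n)$ for $j=2$. For $j=3$, the speed restriction holds whenever $\epsilon_n$ is small enough. If $\epsilon_n\to0$ along a subsequence, (9) would give $E\le o(\rho_n)$ along it, a contradiction. ∎

## 3 Characterization and Sharp Comparison Theorems

Given a rate $\rho$, let $\mathcal F(\rho)$ be the class of functions $f:\mathcal H\to\mathcal H$ with the following properties.

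**(A1)** $M:=\sup_x\|f(x)\|<\infty$.

**(A2)** For each $\delta>0$ there is $h_\delta>0$ such that $\langle f(x),x\rangle\ge(r+h_\delta)\|x\|$ whenever $\|x\|\ge\delta$.

**(A3)** For some $\mu>\kappa(\rho)$, we have $\langle f(x),x\rangle\ge(r+\mu\|x\|)\|x\|$ in a neighborhood of $0$.

A function in $\mathcal F(\rho)$ is *tight* if it also satisfies:

**(A4)** For some $L$, we have $\|f(x)\|\le r+L\|x\|$ in a neighborhood of $0$.

Assumptions (A1) and (A2) are those of [11]. Assumption (A4) quantifies the upper bound used there for necessity. If $a_n=n^{-\alpha}$ with $\alpha<1$ and $\rho_n$ is a power of $n$, then $\kappa(\rho)=0$, so (A3) allows any $\mu>0$. For $\mu>\kappa(\rho)$, an example of a tight function is

$$f_\mu(x)=\big(r+\mu\min(\|x\|,1)\big)\frac{x}{\|x\|},\qquad f_\mu(0)=0.$$

**Definition 4** The noise satisfies $L_2(\rho)$ if the iterates (1) obey $\|x_n\|=O(\rho_n)$ for some tight $f\in\mathcal F(\rho)$ and some $x_1$. It satisfies $L_3(\rho)$ if they obey $\|x_n\|=O(\rho_n)$ for every $f\in\mathcal F(\rho)$ and every $x_1$. The implied constant may depend on $f$ and $x_1$.

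We use one result from the literature [11, Theorem 1]: *under (2), (A1), and (A2), if*

$$\limsup_{T\to0}\frac1T\limsup_{n\to\infty}M_n(T)\le r,$$

*then $x_n\to0$ for every $x_1$.* By Proposition 1, this hypothesis follows from $L_0(\rho)$.

The difference between the two upper levels comes from the next lemma. Testing $f(x)$ in a slightly wrong direction costs a first-order term in general, but only a second-order term when $f$ is tight.

**Lemma 4** *Let $f\in\mathcal F(\rho)$. For $x\ne0$ near $0$, a unit vector $v$, and $d=\big\|v-x/\|x\|\big\|$,*

$$\langle f(x),v\rangle-r\ge\mu\|x\|-Md. \tag{14}$$

*If $f$ is tight and $\nu<\mu$, there is a constant $B>0$ such that, for the same $x$ and $v$,*

$$\nu\|x\|-Bd^2\le\langle f(x),v\rangle-r\le4L\|x\|-\tfrac r4d^2. \tag{15}$$

**Proof:** Inequality (14) follows from (A1) and (A3). For (15), put $\xi=x/\|x\|$ and $h=f(x)-r\xi$. Then $\mu\|x\|\le\langle h,\xi\rangle\le L\|x\|$. If $L\|x\|\le r$, we also have

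$$\|h\|^2\le\|f(x)\|^2-r^2\le3rL\|x\|.$$

Now

$$\langle f(x),v\rangle-r=-\tfrac r2d^2+\langle h,\xi\rangle+\langle h,v-\xi\rangle .$$

The last term has modulus at most $d\sqrt{3rL\|x\|}$. This is bounded both by $3L\|x\|+rd^2/4$ and by $(\mu-\nu)\|x\|+3rLd^2/(4(\mu-\nu))$, which gives the two inequalities. ∎

We can now identify the noise sequences that produce a given rate.

**Theorem 1** *Let $r>0$, let $\{a_n\}$ satisfy (2), and let $\rho$ be a rate.*

1. *$L_2(\rho)$ implies $TC_2(\rho)$. Conversely, if $a_n=O(\rho_n)$ and $TC_2(\rho)$ holds, then $\|x_n\|=O(\rho_n)$ for every tight $f\in\mathcal F(\rho)$ and every $x_1$.*
2. *$L_3(\rho)$ implies $TC_\infty(\rho)$. Conversely, if $a_n=O(\rho_n^2)$, then $TC_\infty(\rho)$ implies $L_3(\rho)$.*

**Proof:** As observed in [11], following Kulkarni and Horn, the algorithm itself provides a decomposition, namely $u_k=x_k$ and $g_k=f(x_k)$. We apply Lemma 2 to this decomposition throughout.

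**($L_2\Longrightarrow TC_2$):**
Let $f$ be tight and $\|x_k\|=O(\rho_k)$. For large $k$ with $x_k\ne0$, inequalities (12) and (15) give

$$\frac{R_k}{a_k}\le4L\|x_k\|-\frac r4d_k^2+\omega_k\|x_k\|d_k\le4L\|x_k\|+\frac{\omega_k^2\|x_k\|^2}{r}.$$

If $x_k=0$, then $R_k\le0$ by (A4). Substitution in (10) proves $TC_2(\rho)$.

**($L_3\Longrightarrow TC_\infty$):**
Suppose $TC_\infty(\rho)$ fails. Then there are windows $(n_N,m_N)$, $N=1,2,\dots$, with $m_N<n_{N+1}$, and unit vectors $v_k$ such that on the $N$th window

$$N\rho_{n_N}\omega_k\le1\ \text{ for all }k,\qquad E>N\rho_{n_N}. \tag{16}$$

We construct a function that steers the iterates toward these vectors. Fix $\mu>\kappa(\rho)$ and $x_1\ne0$. Given distinct nonzero points $x_1,\dots,x_k$, define

$$f(x_k)=f_{\mu_k}(x_k)-rb_k .$$

If $n_N\le k<m_N$ for some $N$, then $b_k$ is the normalized component of $v_{k+1}$ orthogonal to $x_k$. If that component vanishes, or if $k$ lies in none of the windows, then $b_k=0$. The next iterate depends injectively on $\mu_k$. We may therefore choose $\mu_k\in[\mu,\mu+1]$ so that $x_{k+1}\notin\{0,x_1,\dots,x_k\}$.

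Put $f=f_\mu$ at all points outside the resulting trajectory. Since $b_k\perp x_k$, we have $f\in\mathcal F(\rho)$.

For $k$ in one of the windows, let $\psi_k\in[0,\pi]$ be the angle between $x_k$ and $v_{k+1}$. Then $d_k\le1-\cos\psi_k+\sin\psi_k$, so

$$\langle f(x_k),v_{k+1}\rangle-r\le(\mu+1)\|x_k\|+r(\cos\psi_k-\sin\psi_k-1)\le(\mu+1)\|x_k\|-rd_k .$$

Suppose that $\|x_k\|\le A\rho_k$ for all $k$. For $N\ge A/r$, (16) gives $\omega_k\|x_k\|\le r$ on the $N$th window. By (12), $R_k\le a_k(\mu+1)\|x_k\|$ there. Then (10) yields $E\le(\mu+3)A\rho_{n_N}$, which contradicts (16) for large $N$. Hence $L_3(\rho)$ fails.

**(Sufficiency of $TC_2$ and $TC_\infty$):**
Let $p\in\{2,\infty\}$, assume $TC_p(\rho)$ and the corresponding restriction on $a_n$, and let $f\in\mathcal F(\rho)$. If $p=2$, let $f$ be tight. Enlarge $C$ so that $a_k\le C\rho_k$ for all $k$, and also $a_k\le C\rho_k^2$ if $p=\infty$.

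Since $L_0(\rho)$ holds, we have $x_n\to0$. Lemma 4 therefore applies to all late nonzero iterates. Fix $\kappa(\rho)<\kappa'<\nu<\mu$. We shall find a constant $D$ such that, on late windows,

$$\|x_m\|\le\frac{\|x_n\|}{1+\nu(t_m-t_n)}+D\rho_n. \tag{17}$$

The idea is to let the test vector pursue the direction of the iterate backward in time. Put $K=\pi C(B+1)$ if $p=2$, and $K=\pi CM$ if $p=\infty$. We may assume $x_m\neq0$, and we start from $v_m=x_m/\|x_m\|$.

Suppose $v_{k+1}$ has been defined and $k\ge n$. If $\langle x_k,v_{k+1}\rangle\le K\rho_n$, stop and put $s=k+1$. Otherwise $\|x_k\|>K\rho_n$, and the angle $\psi_k$ between $x_k$ and $v_{k+1}$ is less than $\pi/2$. Obtain $v_k$ by rotating $v_{k+1}$ toward $x_k$ through the angle

$$\theta_k=\frac{a_k\psi_k}{C\rho_n}\quad(p=2),\qquad\qquad \theta_k=\min\Big(\psi_k,\frac{a_k}{C\rho_n}\Big)\quad(p=\infty).$$

If the construction reaches $v_n$, put $s=n$.

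For $s\le k<m$ we have $a_k\omega_k\le\theta_k\le\psi_k$ and $d_k\le\psi_k$. Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$,

$$\langle x_k,v_k-v_{k+1}\rangle=\|x_k\|\int_{\psi_k-\theta_k}^{\psi_k}\sin t\,dt\ge\frac{K\rho_n\theta_k\psi_k}{\pi}. \tag{18}$$

We estimate $R_k$ in the two cases.

(i) Let $p=2$. By (15), (18), and the choice of $K$,

$$R_k\ge a_k\big(\nu\|x_k\|+\psi_k^2\big)\ge a_k\nu\|x_k\|+a_k(C\rho_n\omega_k)^2 .$$

(ii) Let $p=\infty$. Then $C\rho_n\omega_k\le1$. If $\psi_k\ge a_k/(C\rho_n)$, the right side of (18) equals $a_kM\psi_k$. Otherwise $\psi_k\le\rho_n$. In either event, (14) gives

$$R_k\ge a_k\nu\|x_k\|-a_kM\rho_n .$$

Let $D_1=C+M$. Apply (9) and (10) on the window $(l,m)$, noting that $\rho_l\le\rho_n$. In both cases we obtain

$$\|x_m\|\le\langle x_l,v_l\rangle+D_1\rho_n-\nu\sum_{k=l}^{m-1}a_k\|x_k\|\qquad(s\le l\le m), \tag{19}$$

the case $l=m$ being trivial.

If $s>n$, the stopping rule and (5), applied to a single step, give

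$$\langle x_s,v_s\rangle\le K\rho_n+\|x_s-x_{s-1}\|\le\big(K+C(M+r+1)\big)\rho_n .$$

Then (19) with $l=s$ proves (17).

If $s=n$, put $y=\|x_m\|-D_1\rho_n$. By (19), $\|x_l\|\ge y$ for all $n\le l\le m$. Inserting this in (19) with $l=n$ gives $y\le\|x_n\|-\nu(t_m-t_n)y$, which again proves (17).

Since $\kappa'<\nu$, we can choose $T\in(0,\frac12]$ so that

$$q:=\max_{T\le\tau\le2T}\frac{e^{\kappa'\tau}}{1+\nu\tau}<1 .$$

Every large $m$ is the right end of a late window $(n,m)$ with length in $[T,2T]$. For this window, (4) and (17) give

$$\frac{\|x_m\|}{\rho_m}\le q\,\frac{\|x_n\|}{\rho_n}+De^{\kappa'} .$$

By induction on $m$, the ratio $\|x_m\|/\rho_m$ is bounded. ∎

The comparison of the levels now reduces to a comparison of turning penalties.

**Theorem 2** *Let $r>0$, let $\{a_n\}$ satisfy (2), let $\rho$ be a rate, and let $0\le i<j\le3$. Then $L_j(\rho)$ implies $L_i(\rho)$. If $a_n=O(\rho_n^{j-1})$, then*

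$$L_i\big(\rho^{1+(j-i)/2}\big)\ \Longrightarrow\ L_j(\rho). \tag{20}$$

**Proof:** Tight functions exist, so $L_3(\rho)$ implies $L_2(\rho)$. The decomposition $u_k=x_k$, $g_k=f(x_k)$ shows that $L_2(\rho)$ implies $L_1(\rho)$. We have already seen that $L_1(\rho)$ implies $L_0(\rho)$.

To prove (20), first let $i\le1$. Then there is a decomposition with

$$\|u_k\|=O\big(\rho_k^{(1+j)/2}\big),\qquad\|g_k\|\le r+O(\rho_k).$$

For $i=1$ this follows from the hypothesis. For $i=0$ it follows from Lemma 1 with $\beta=\rho^{1+j/2}$ and $\delta=\rho^{(1+j)/2}$. If $j=1$, we are done. Otherwise, (11) gives

$$E\le C\rho_n+C\sum a_k\rho_n^{(1+j)/2}\omega_k .$$

For $j=2$, the inequality $\rho_n^{3/2}\omega_k\le\rho_n+\rho_n^2\omega_k^2$ yields $TC_2(\rho)$. For $j=3$, we have $E\le2C\rho_n$ whenever all $\rho_n\omega_k\le1$, which yields $TC_\infty(\rho)$. Theorem 1 completes both cases.

Finally, let $i=2$ and $j=3$. Theorem 1 gives $TC_2(\rho^{3/2})$, that is,

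$$E\le C\rho_n^{3/2}+\rho_n\sum a_k(C\rho_n\omega_k)^2 .$$

This implies $TC_\infty(\rho)$, and hence $L_3(\rho)$. ∎

Our last theorem shows that none of these conclusions can be improved by more than a constant factor.

**Theorem 3** *Let $r>0$, $\dim\mathcal H\ge2$, and $j\in\{1,2,3\}$. Let $\{a_n\}$ satisfy (2), and let $\rho$ be a rate with $a_n=O(\rho_n^{j-1})$ and $a_n=O(\rho_n^{1/2})$. There is a bounded noise sequence such that*

1. *$L_i(\rho^{1+(j-i)/2})$ holds for every $i<j$; and*
2. *$L_j(\sigma)$ holds for a rate $\sigma$ only if $\rho_n=O(\sigma_n)$.*

*For $j=3$ there are also a bounded noise sequence satisfying statement 1, a function $f\in\mathcal F(\rho)$ that is locally Lipschitz away from $0$, and a starting point for which $\|x_n\|=\rho_n$ for all $n$.*

**Proof:** The assumptions give $a_n=O(\rho_n^{j/2})$, so Lemma 3 applies. Take $e_k=(r+\rho_k)z_{k+1}$.

Statement 1 follows from Lemma 3(i). For $i=2$ we also use Theorem 1 with the rate $\rho^{3/2}$, which is permitted because $a_n=O(\rho_n^2)$ in that case. Statement 2 follows from Lemma 3(ii), together with Proposition 2 and the necessity parts of Theorem 1.

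For the last assertion, let $j=3$, extend $J$ by zero on the orthogonal complement of the plane, and fix $\mu>\kappa(\rho)$. Put

$$f(x)=f_\mu(x)-\frac{Jx}{\|x\|},\qquad f(0)=0.$$

Since $Jx\perp x$, this function belongs to $\mathcal F(\rho)$. Let $x_k=\rho_kz_k$, and define $e_k$ by (1). Here $\alpha_k=a_k/\rho_k=O(\rho_k)$, so

$$\frac{x_{k+1}-x_k}{a_k}=Jz_k+O(\rho_k),\qquad f(x_k)=rz_k-Jz_k+O(\rho_k).$$

Adding these gives $e_k=rz_k+O(\rho_k)=rz_{k+1}+O(\rho_k)$. Statement 1 follows from Lemma 3(i) as before. ∎

**Remarks**

- *Changing the rate does not repair the known conditions.* Let $i\le1$ and $j\ge2$, under the assumptions of Theorem 3. For a unit vector $b$, the noise $e_k=(r+\rho_k)b$ satisfies every $TC_p(\rho)$, and hence $L_j(\rho)$. It satisfies $L_i(\sigma)$ only if $\rho_n=O(\sigma_n)$. Thus any $L_i(\sigma)$ that is necessary for $L_j(\rho)$ is implied by $L_i(\rho)$. By Theorem 3, applied to the rate $\rho^{2/(2+j-i)}$, it is then not sufficient.

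- *There is no loss on the line.* Suppose $\dim\mathcal H=1$ and $a_n=O(\rho_n)$. In the sufficiency proof of Theorem 1, every $\psi_k$ is then zero and the test vector is constant. So (19) follows from (14) and $L_0(\rho)$ alone, and the four levels coincide.

- *The loss requires noise of full height.* Suppose (5) holds with some $r'\in(0,r)$ in place of $r$. The construction of Lemma 1 also works with $\beta=\rho$ and $\delta=K\rho$ for a large constant $K$. By (8), it gives $\|u_k\|=O(\rho_k)$ and $\limsup\|g_k\|<r$. Then (11) implies $TC_p(\rho)$ for $p=1,2,\infty$. Under the step size restrictions of Theorem 1, all four levels hold with rate $\rho$.

- *Noise of period two already shows a loss.* Let $a_n=n^{-\alpha}$ with $0<\alpha\le1$, and let $e_k=rb+(-1)^kb'$, where $b,b'$ are orthonormal. With $f=f_\mu$, the algorithm near the origin is the cyclic subgradient method for the two functions $r\|x\|+\frac\mu2\|x\|^2-\langle rb\pm b',x\rangle$. The alternating series test gives $L_1(a)$, so $L_2(a^{2/3})$ holds.

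  This rate is exact. On a late window of length at least $\frac12$, take $\theta=a_n^{2/3}$ and $v_{k+1}=b\cos\theta+(-1)^kb'\sin\theta$ for $n-1\le k<m$. Then $E\ge\theta/4$ and $\omega_k=O(a_n^{-1/3})$. Thus $TC_2(\sigma)$ forces $a_n^{2/3}=O(\sigma_n+\sigma_n^2a_n^{-2/3})$, and so $a_n^{2/3}=O(\sigma_n)$.

- *Additional errors and random noise.* A further term $a_n\gamma_n$ in (1), with $\|\gamma_n\|=O(\rho_n)$, changes every excess by $O(\rho_n)$. It therefore does not affect $TC_p(\rho)$. All our statements are deterministic, and apply to random noise path by path.

## 4 Conclusion

For a jump of positive height in dimension at least two, the equivalence theorem of Wang, Chong, and Kulkarni cannot be strengthened so as to preserve rates. Its statements separate into four levels. Within the stated ranges of step sizes, each level climbed costs exactly one factor of $\rho_n^{1/2}$ in the hypothesis. The upper three levels are characterized by the price charged for turning a test vector: its total variation, its energy, or a bound on its speed.

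Our sufficiency results require $a_n=O(\rho_n)$ for tight functions and $a_n=O(\rho_n^2)$ for general ones. For faster rates the turning conditions remain necessary, but we do not characterize those rates.
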